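# Trust Region Newton Methods for the D-Gap Function Can Be as Slow as Steepest Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Fukushima and Qi proved that their trust region algorithm for the D-gap function converges superlinearly if the generalized Hessians at the solution are positive definite and the trust region constraint is eventually inactive. We determine, up to constant factors, the worst-case rate without the last assumption. We consider exact steps, a positive acceptance threshold, and all radius rules that reduce the radius by a bounded factor and never after a very successful step. When the ratio of the two D-gap parameters is large, we construct one strongly monotone linear problem in three variables on which all such rules with a given growth bound converge no faster than $(1-C/\kappa)^k$, for an open set of initial data. Here $\kappa$ is the condition number of the generalized Hessians. The growth bound may be as large as $c\kappa$ per iteration. We show that both the rate and this growth threshold have the right order in $\kappa$. A second example shows that, with unrestricted growth, radius resets or trial Newton steps, halving the D-gap function can still require a number of accepted steps of order $\kappa$. The lower bounds extend to adaptive quadratic and cubic regularization.

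**Key Words.** Variational inequality problems, D-gap function, generalized Hessian, trust region algorithm, rate of convergence, lower bound.

## 1. Introduction

Given a nonempty closed convex set $S\subseteq\Re^n$ and a continuously differentiable mapping $F:\Re^n\to\Re^n$, the variational inequality problem (VIP) asks for a point $x\in S$ with

$$\langle F(x),y-x\rangle\ge 0\quad\text{for all } y\in S .$$

For $\gamma>0$, the regularized gap function of Fukushima [5] can be written as

$$f_\gamma(x)=\frac1{2\gamma}\|F(x)\|^2-\frac\gamma2\,\mathrm{dist}^2\big(x-\gamma^{-1}F(x),S\big). \tag{1.1}$$

Fix $0<\alpha<\beta$. The D-gap function $g=f_\alpha-f_\beta$ of Peng [9] and Yamashita, Taji and Fukushima [14] is nonnegative, and its zeros are the solutions of the VIP. Its gradient $G=\nabla g$ is continuous but usually not differentiable.

Sun, Fukushima and Qi [13] introduced a computable generalized Hessian $H_Cg$ for sets $S$ described by twice continuously differentiable convex inequalities that satisfy the constant rank constraint qualification (CRCQ). They proved that the resulting Newton method converges superlinearly near a solution $x^*$ at which all members of $H_Cg(x^*)$ are positive definite. A sufficient condition for this is

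$$\lambda_{\min}\big(\nabla F(x^*)+\nabla F(x^*)^T\big)>\alpha+\beta^{-1}\|\nabla F(x^*)\|^2, \tag{1.2}$$

which calls for a small $\alpha$ and a large $\beta$. They then globalized the method by a classical trust region algorithm. Their superlinear convergence theorem for it [13, Theorem 7.1] has an additional hypothesis: the trust region constraint is inactive from some iteration on. In [13, Remark 7.1] they express doubt that this hypothesis can be verified in general, and propose trying the full Newton step first.

For twice continuously differentiable functions, no such hypothesis is needed; see [4, 7] and, for a recent treatment, [12]. For semismooth problems, fast convergence has been obtained with additional safeguards. For example, Jiang, Fukushima, Qi and Sun [6] restore the radius to at least a fixed positive value after each accepted step. See also [8] for composite problems.

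Two kinds of negative results are close to ours. Cartis, Gould and Toint [2] showed that Newton's method can be as slow as steepest descent in finding approximate stationary points of smooth nonconvex functions. Rieussec and Bastin [10, Theorem 7.15] showed that the constraint can remain active near a nondegenerate minimizer of a smooth function when the radius is capped by a small multiple of the gradient norm. In our examples the function is strongly convex, and the radius is never reduced when the model predicts well.

We study the family of algorithms (2.3)–(2.5) below. It uses exact steps and the acceptance test of [13], but leaves the new radius free within prescribed intervals. Let $\Gamma$ be the largest permitted growth factor of the radius. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue occurring in $H_Cg(x^*)$. Our results are as follows.

i) If $\beta/\alpha$ is large, there is a VIP in $\Re^3$ with a diagonal linear mapping and two linear constraints that satisfies (1.2) and has $\kappa$ of order $\beta/\alpha$. For an open set of initial data, *every* choice of radii with $\Gamma\le c\kappa$ keeps the constraint active forever and gives
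$$\|x^{k+1}-x^*\|\ge(1-C/\kappa)\|x^k-x^*\| .$$
The radii may be random, or chosen with full knowledge of the problem. One Newton step from any of the iterates would solve the problem exactly (Theorem 4.1).

ii) For a second problem of the same type and an open set of initial data, of order $\beta/\alpha$ accepted steps are needed to halve $g$, even if $\Gamma=\infty$. This covers radius resets and the hybrid method of [13, Remark 7.1] (Theorem 4.2).

iii) Suppose that the iterates converge to a solution at which the CRCQ holds and all generalized Hessians are positive definite. For fixed finite $\Gamma$, the convergence is R-linear with factor at most $1-c/\kappa$. If the radius grows infinitely often by a factor of at least $C\kappa$, the convergence is superlinear (Theorem 5.1).

Here $c$ and $C$ stand for positive constants that depend only on the constants of the algorithm. Thus the additional hypothesis of [13, Theorem 7.1] cannot be dropped for any choice of those constants. Without it, the worst-case convergence factor is $1-\Theta(1/\kappa)$, as for steepest descent.

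Section 2 describes the algorithms. Section 3 constructs the two problems and analyzes a single trial step. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 treats regularized Newton methods.

## 2. A family of trust region algorithms

Let $S=\{y\mid h_i(y)\le0,\ i\in I\}$, where $I$ is finite and each $h_i$ is convex and twice continuously differentiable. The CRCQ holds at a point if every subfamily of the gradients of the constraints active there has constant rank nearby. It always holds for linear constraints. We write $\Pi_S$ for the projection onto $S$ and $\nabla F$ for the transposed Jacobian of $F$.

Under the CRCQ at $\Pi_S(z)$, the computable generalized Jacobian $\partial_C\Pi_S(z)$ of [13] is a finite set of symmetric matrices with eigenvalues in $[0,1]$. We need its explicit form only for linear constraints. It then consists of the orthogonal projectors onto $\{\nabla h_i\mid i\in J\}^\perp$. Here $J$ ranges over the sets of constraints that are active at $\Pi_S(z)$, have linearly independent gradients, and contain the support of a multiplier of the projection problem.

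The set $H_Cg(x)$ consists of the matrices

$$V=(\beta-\alpha)I-\beta^{-1}(\beta I-\nabla F(x))P_\beta(\beta I-\nabla F(x))^T+\alpha^{-1}(\alpha I-\nabla F(x))P_\alpha(\alpha I-\nabla F(x))^T \tag{2.1}$$

with $P_\gamma\in\partial_C\Pi_S(x-\gamma^{-1}F(x))$. The following facts will be used in Section 5.

**Lemma 2.1** [13, Lemmas 2.1, 2.3, 4.1, 7.1 and the proof of Theorem 4.1] *Let the CRCQ hold at a solution $x^*$.*

*(i) For $\gamma\in\{\alpha,\beta\}$ and $z=x^*-\gamma^{-1}F(x^*)$, the mapping $\Pi_S$ is, near $z$, a continuous selection of finitely many $C^1$ mappings whose Jacobians at $z$ belong to $\partial_C\Pi_S(z)$.*

*(ii) $H_Cg$ is upper semicontinuous at $x^*$.*

*(iii) As $e=x-x^*\to0$, uniformly in $V\in H_Cg(x)$,*

$$G(x)=Ve+o(\|e\|),\qquad g(x)=\tfrac12\langle e,Ve\rangle+o(\|e\|^2). \tag{2.2}$$

Fix constants $0<\eta_1<\eta_2<1$, $0<\gamma_0\le\gamma_1<1$ and $1<\Gamma\le\infty$. Given $x^k$ and $\Delta_k>0$, choose $V_k\in H_Cg(x^k)$ and let $d^k$ solve

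$$\text{minimize}\quad g_k(d)\equiv g(x^k)+\langle G(x^k),d\rangle+\tfrac12\langle d,V_kd\rangle\quad\text{subject to}\quad\|d\|\le\Delta_k . \tag{2.3}$$

Stop if $d^k=0$. Otherwise put

$$\rho_k=\frac{g(x^k)-g(x^k+d^k)}{g(x^k)-g_k(d^k)},\qquad x^{k+1}=\begin{cases}x^k+d^k&\text{if }\rho_k>\eta_1,\\ x^k&\text{if }\rho_k\le\eta_1,\end{cases} \tag{2.4}$$

and choose any finite $\Delta_{k+1}$ with

$$\frac{\Delta_{k+1}}{\Delta_k}\in\begin{cases}[\gamma_0,\gamma_1]&\text{if }\rho_k\le\eta_1,\\ [\gamma_0,\Gamma]&\text{if }\eta_1<\rho_k\le\eta_2,\\ [1,\Gamma]&\text{if }\rho_k>\eta_2 .\end{cases} \tag{2.5}$$

Any sequence obtained in this way is called a *run*. A step is *accepted* if $\rho_k>\eta_1$. The use of intervals in (2.5) follows [4]. The algorithm of [13] is the special case in which the three ratios are $\gamma_1$, $1$ and a constant $\gamma_2>1$.

## 3. Two problems in three variables

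Multiplying $F$, $\alpha$ and $\beta$ by the same positive number multiplies $g$ and $H_Cg$ by that number and does not change the runs. We therefore take $\alpha=1$ in the construction, and define the real number $\ell$ by

$$\beta=4(\ell+1)^2 .$$

The examples have one slow variable and two fast ones. In the fast variables, the iterates alternate between two quadratic pieces of $g$. This resembles the known cycling of Newton's method on piecewise linear equations; see, e.g., [1]. We shall make the alternation persist for every step length that (2.4) and (2.5) allow.

For $\sigma>0$ put

$$\underline u=\frac{\gamma_0(1-\eta_2)}{384\,\sigma^2},\qquad \bar r=\frac{1536}{\eta_1\sigma^2},\qquad N=\frac{\bar r}{\underline u},\qquad\varepsilon=\frac1{8N}.$$

The numbers $N$ and $\varepsilon$ do not depend on $\sigma$, and $\varepsilon^2\le\eta_1/8$. Fix $\sigma$ so small that

$$\sigma N\le1,\qquad\varepsilon\underline u\ge5(N+2). \tag{3.1}$$

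All these constants depend only on $\eta_1,\eta_2,\gamma_0$. *Throughout Sections 3 and 4, $\ell$ is sufficiently large in terms of them.* The symbols $O$ and $o$ in these sections refer to $\ell\to\infty$ and are uniform in the points and steps considered. Set

$$\delta=\frac\sigma\ell,\qquad\bar u=\frac{\eta_1\sigma^2\ell^2}{6912}.$$

Choose unit vectors $\nu_1,\nu_2\in\Re^2$ with $\langle\nu_1,\nu_2\rangle=-\varepsilon$. Let $b=\sqrt{1-\varepsilon^2}$, and for $\{i,j\}=\{1,2\}$ let $\tau_i=(\nu_j+\varepsilon\nu_i)/b$. Then $(\nu_i,\tau_i)$ is an orthonormal basis, and

$$\nu_j=-\varepsilon\nu_i+b\tau_i,\qquad\tau_j=b\nu_i+\varepsilon\tau_i . \tag{3.2}$$

Write $x=(t,y)\in\Re\times\Re^2$, and let

$$F(x)=Mx,\qquad M=\mathrm{diag}(m,\ell+1,\ell+1).$$

The two problems are

$$\begin{array}{lll}\text{Problem I:}& m=3/4,& S=\{(t,y)\mid\langle\nu_i,y\rangle\le4\delta t,\ i=1,2\},\\[2pt] \text{Problem II:}& m=6/\sigma,& S=\{(t,y)\mid\langle\nu_i,y\rangle\le\delta,\ i=1,2\}.\end{array}$$

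In both, the constraint gradients are linearly independent and the unique solution is $x^*=0$. In Problem II it is an interior point of $S$.

**Lemma 3.1** *Both problems satisfy (1.2). For every $x$, the eigenvalues of all $V\in H_Cg(x)$ lie in $[1/4,\,5\beta/4]$. In Problem I, $\beta/4\le\kappa\le5\beta$.*

**Proof.** We have $\lambda_{\min}(M)\ge3/4$ and $\|M\|^2=\beta/4$, which gives (1.2). Since $0\preceq P_\alpha,P_\beta\preceq I$, formula (2.1) yields

$$\tfrac14I\preceq2M-I-\beta^{-1}M^2\preceq V\preceq(\beta-1)I+(I-M)^2\preceq\tfrac54\beta I .$$

In Problem I we may take $P_\alpha=P_\beta=I$ at $x=0$. This gives $V=(1-\beta^{-1})M^2$, whose condition number exceeds $\beta/4$. □

The function $g$ is $C^1$ and piecewise quadratic, and the Hessians of its pieces have the form (2.1). Hence $g$ is strongly convex with modulus $1/4$, and $G$ is Lipschitz continuous with constant $5\beta/4$.

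To treat the two problems together, put $w=-\ell y/\delta$ and

$$T=t,\ \ \theta=4\delta\quad\text{in Problem I},\qquad T=1,\ \ \theta=0\quad\text{in Problem II}.$$

The $i$-th constraint has gradient $n_i=(-\theta,\nu_i)$, and its value at $x-Mx$ is $\delta(\langle\nu_i,w\rangle-T)$. Define

$$\mu=(1-\beta^{-1})m^2,\qquad\zeta=(1-\beta^{-1})(1+\ell^{-1})^2,\qquad\chi=\frac1{1+\theta^2},\qquad\xi=\zeta-\chi .$$

Then $\zeta\ge1\ge\chi$, $\chi=1-O(\ell^{-2})$ and $\xi=2/\ell+O(\ell^{-2})$. In particular, $1/\ell\le\xi\le3/\ell$. By (1.1),

$$g(x)=\frac\mu2t^2+\frac{\delta^2\zeta}2\|w\|^2-\frac12\mathrm{dist}^2(x-Mx,S)+\frac\beta2\mathrm{dist}^2(x-\beta^{-1}Mx,S). \tag{3.3}$$

If $\|w\|<\ell T$, then $\|y\|<\delta T$, and substitution in the constraints shows that

$$x-\beta^{-1}Mx\in\mathrm{int}\,S. \tag{3.4}$$

For $i\in\{1,2\}$, introduce coordinates $(s,r)$ by $w=s\nu_i-r\tau_i$. Let $U_i$ be the set of points with

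$$T<s<\underline uT/4,\qquad0<r<\bar rT, \tag{3.5}$$

and with $t>0$ in Problem I, or $1/2<\mu t<1$ in Problem II. These sets are nonempty and open. In Problem I they are cones.

**Lemma 3.2** *On $U_i$, the function $g$ coincides with the quadratic function*

$$q_i(x)=\frac\mu2t^2+\frac{\delta^2}2\Big[\zeta(s^2+r^2)-\chi(s-T)^2\Big], \tag{3.6}$$

*and $H_Cg(x)=\{\nabla^2q_i\}$.*

**Proof.** The point $z=x-Mx$ violates the $i$-th constraint. Its projection onto the corresponding half-space is $z-\chi\delta(s-T)n_i$. By (3.2), the value of the other constraint at this point is

$$\delta\big[-\varepsilon s-br-T+\chi(\varepsilon-\theta^2)(s-T)\big]<0 .$$

So this point is $\Pi_S(z)$. Only the $i$-th constraint is active there, and its multiplier is positive. Together with (3.3) and (3.4), this proves (3.6). It also shows that $P_\alpha=I-\chi n_in_i^T$ and $P_\beta=I$ are the only choices in (2.1). They give

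$$V=(1-\beta^{-1})M^2-\chi(I-M)n_in_i^T(I-M)=\nabla^2q_i .\qquad\square$$

Thus $g_k(d)=q_i(x^k+d)$ whenever $x^k\in U_i$. For $x\in U_i$ and $u\in(0,\infty]$, define the trial point

$$x^+=x^+(u)=\arg\min_z\Big\{q_i(z)+\frac{\ell^2}{2u}\|z-x\|^2\Big\}.$$

The value $u=\infty$ gives the Newton step. Since $x^+-x=-(\nabla^2q_i+\ell^2u^{-1}I)^{-1}G(x)$ and $G(x)\ne0$, the length $\|x^+-x\|$ is strictly increasing in $u$. Put

$$\mathrm{pred}=q_i(x)-q_i(x^+),\qquad\mathrm{err}=g(x^+)-q_i(x^+),\qquad\rho=1-\frac{\mathrm{err}}{\mathrm{pred}} .$$

The number $\rho$ is the ratio (2.4) for this step. The next lemma is the main step in the proofs of the lower bounds.

**Lemma 3.3** *Let $x\in U_i$ and $\{i,j\}=\{1,2\}$.*

*(i) If $\underline u\le u\le\bar u$, then*

$$\frac{uT}{4\ell^2}\le t-t^+\le\frac{uT}{\ell^2},\qquad\frac{uT}{4\ell^2}\le\|x^+-x\|\le\frac{3uT}{\ell^2}. \tag{3.7}$$

*(ii) If $\underline u\le u<12\underline u/\gamma_0$, then $\rho>\eta_2$.*

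*(iii) If $\underline u\le u\le\bar u$ and $\rho>\eta_1$, then $u\le5\bar r$. Moreover $x^+\in U_j$, provided in Problem II that $\mu t^+>1/2$.*

*(iv) In Problem II, $\rho<0$ for all $u\in[\bar u,\infty]$.*

**Proof.** In Problem I, $g$ and $q_i$ are positively homogeneous of degree two, so we may assume $t=1$. Then $T=1$ and $\mu t\le1$ in both problems. We express $x^+$ in the same coordinates as $x$, so that $w^+=s^+\nu_i-r^+\tau_i$. We have

$$\|x^+-x\|^2=(t^+-t)^2+(\delta/\ell)^2\big[(s^+-s)^2+(r^+-r)^2\big].$$

The optimality conditions for $x^+$ are therefore

$$r^+=\frac r{1+\zeta u},\qquad v\equiv-s^+=\frac{\chi uT^+-s}{1+\xi u},\qquad t-t^+=\frac u{\ell^2}\,\pi, \tag{3.8}$$

where $\pi=\mu t^++\delta^2\chi(s^+-t^+)$ in Problem I and $\pi=\mu t^+$ in Problem II.

(i) We first show that $1/4\le\pi\le1$. In Problem II, this follows from $\pi=\mu t/(1+\mu u/\ell^2)$ and $\mu\bar u/\ell^2\le1$. In Problem I, (3.8) gives $|s^+|\le s+\ell|t^+|$. Hence

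$$\pi=\mu t^++O\big((1+|t^+|)/\ell\big),\qquad t^+=(1+\mu u/\ell^2)^{-1}+O(1/\ell).$$

The claim follows because $\mu\to9/16$ and $u/\ell^2\le1/10$.

This proves the bounds on $t-t^+$ and the lower bound on $\|x^+-x\|$. It also gives $1-u/\ell^2\le T^+\le1$ and $\chi T^+\ge1/2$. As $s<u/4$, we obtain

$$\frac u{4(1+\xi u)}\le v\le u,\qquad0<r^+\le N . \tag{3.9}$$

Furthermore, $|s^+-s|=u(\xi s+\chi T^+)/(1+\xi u)\le2u$ and $|r^+-r|\le\bar r$. Therefore

$$\ell^2\|x^+-x\|\le u+\sigma(2u+\bar r)\le3u,$$

since $2\sigma\le1$ and $\sigma\bar r\le\underline u$ by (3.1). This proves (i).

We next estimate pred and err for $\underline u\le u\le\bar u$. With $d=x^+-x$,

$$\mathrm{pred}=\tfrac12\langle d,\nabla^2q_i\,d\rangle+\frac{\ell^2}u\|d\|^2\ge\frac u{16\ell^2}. \tag{3.10}$$

On the other hand, (3.6) can be rewritten as

$$2q_i/\delta^2=\mu t^2/\delta^2+\zeta r^2+\xi s^2+2\chi sT-\chi T^2 .$$

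It follows that

$$\frac{2\,\mathrm{pred}}{\delta^2}\le\frac{\mu\,(t^2-(t^+)^2)}{\delta^2}+\zeta r^2+\xi s^2+2(s+v). \tag{3.11}$$

By (3.7), the first term on the right is at most $2u/\sigma^2$. The remaining terms add up to at most $r^2+o(1)+5u/2$. Thus

$$\frac u{8\sigma^2}\le\frac{2\,\mathrm{pred}}{\delta^2}\le r^2+\frac{3u}{\sigma^2}. \tag{3.12}$$

By (3.3) and (3.6),

$$\mathrm{err}=\frac{\delta^2\chi}2(v+T^+)^2-\frac12\mathrm{dist}^2(x^+-Mx^+,S)+\frac\beta2\mathrm{dist}^2(x^+-\beta^{-1}Mx^+,S). \tag{3.13}$$

The vector $w'=-bv\tau_j-r^+\tau_i$ has nonpositive inner products with $\nu_1$ and $\nu_2$. Hence replacing the $\Re^2$-component $\delta w^+$ of $x^+-Mx^+$ by $\delta w'$ gives a point of $S$. By (3.2), $\|w^+-w'\|=v\|\nu_i-b\tau_j\|=\varepsilon v$. Consequently

$$\frac{2\,\mathrm{err}}{\delta^2}\ge(\chi-\varepsilon^2)v^2\ge\Big(1-\frac{\eta_1}4\Big)v^2 . \tag{3.14}$$

(ii) Here $u=O(1)$, so $u\le\bar u$ and $\|w^+\|=O(1)$. By (3.4), the last term of (3.13) vanishes. Hence $2\,\mathrm{err}/\delta^2\le(u+1)^2\le4u^2$. By (3.12),

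$$1-\rho\le32\sigma^2u<384\sigma^2\underline u/\gamma_0=1-\eta_2 .$$

(iii) The inequality $\rho>\eta_1$, together with (3.12) and (3.14), implies

$$\Big(1-\frac{\eta_1}4\Big)v^2<(1-\eta_1)r^2+\frac{3u}{\sigma^2}. \tag{3.15}$$

Suppose first that $u\ge\bar r/2$. By (3.9), the bound $\xi\le3/\ell$, and the definitions of $\bar r$ and $\bar u$,

$$\frac{3u}{\sigma^2v^2}\le\frac{48(1+\xi u)^2}{\sigma^2u}\le\frac{96}{\sigma^2u}+\frac{864\,u}{\sigma^2\ell^2}\le\frac{\eta_1}4 .$$

Then (3.15) gives $(1-\eta_1/2)v^2<(1-\eta_1)r^2$, and so $v<(1-\eta_1/4)r$. If instead $u<\bar r/2$, then $v<\bar r/2$ by (3.9). In both cases,

$$v<(1-\eta_1/4)\,\bar r . \tag{3.16}$$

Now (3.9) gives $u\le4\bar r(1+\xi u)$. Since $\xi\to0$, this implies $u\le5\bar r$. It follows in turn that $v\ge\underline u/5$ and $T^+=1-O(\ell^{-2})$.

Write $w^+=s'\nu_j-r'\tau_j$. By (3.2),

$$s'=\varepsilon v-br^+,\qquad r'=bv+\varepsilon r^+ .$$

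Using (3.1), (3.9) and (3.16), we find

$$s'\ge\frac{\varepsilon\underline u}5-N\ge2>T^+,\qquad s'<\varepsilon\bar r=\frac{\underline u}8<\frac{\underline uT^+}4,$$

and

$$0<r'\le\Big(1-\frac{\eta_1}4\Big)\bar r+\frac18\le\bar r-1<\bar rT^+ .$$

These are the inequalities (3.5) for $U_j$. The required condition on $t^+$ follows from (3.7) and, in Problem II, from the proviso.

(iv) In Problem II we have $T^+=\chi=1$, and (3.8) extends to $u=\infty$ by taking limits. For $u\ge\bar u$ we have $\xi u\to\infty$, so

$$v=(1+o(1))/\xi=(\tfrac12+o(1))\ell .$$

In particular $v>0$, and the derivations of (3.11) and (3.14) remain valid. They give

$$\frac{2\,\mathrm{pred}}{\delta^2}\le\frac{\ell^2}{\mu\sigma^2}+O(\ell)=\Big(\frac1{36}+o(1)\Big)\ell^2,\qquad\frac{2\,\mathrm{err}}{\delta^2}\ge\Big(\frac3{16}+o(1)\Big)\ell^2 .$$

Hence $\mathrm{err}>\mathrm{pred}$. □

## 4. Lower bounds for the trust region algorithms

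We now translate Lemma 3.3 into a statement about radii. Let $t_k$ and $T_k$ be the values of $t$ and $T$ at $x^k$, and put

$$U=U_1\cup U_2,\qquad D_k=\ell^2\Delta_k/T_k .$$

**Lemma 4.1** *Suppose that $x^k\in U$ and $D_k\ge3\underline u$. In Problem I, suppose also that $D_k\le\bar u/4$. Then:*

*(i) $D_{k+1}\ge3\underline u$.*

*(ii) If $D_k\le\bar u/4$, then $\|d^k\|=\Delta_k$.*

*(iii) If the step is accepted, then $D_k\le15\bar r$ and*

$$\frac{\underline u\,T_k}{4\ell^2}\le t_k-t_{k+1}\le\frac{5\bar r\,T_k}{\ell^2}. \tag{4.1}$$

*Moreover $x^{k+1}\in U$, provided in Problem II that $\mu t_{k+1}>1/2$.*

**Proof.** The solution of (2.3) satisfies $(V_k+\lambda I)d^k=-G(x^k)$ for some $\lambda\ge0$ with $\lambda(\Delta_k-\|d^k\|)=0$. Thus $x^k+d^k=x^+(u)$ with $u=\ell^2/\lambda$, and the constraint is active whenever $u<\infty$.

The step length is strictly increasing in $u$. By (3.7), $u<\underline u$ would give $\|d^k\|<3\underline uT_k/\ell^2\le\Delta_k$, which is impossible for finite $u$. So $u\ge\underline u$. If $D_k\le\bar u/4$, then $u>\bar u$ would give $\|d^k\|>\Delta_k$. In that case, therefore, $u\le\bar u$ and $u\le4D_k$. This proves (ii).

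Suppose that the step is accepted. Then $u\le\bar u$: in Problem I by what was just shown, and in Problem II by Lemma 3.3(iv). Parts (i) and (iii) of Lemma 3.3 now give assertion (iii), since $D_k=\ell^2\|d^k\|/T_k\le3u$.

In particular, $0<T_{k+1}\le T_k$ whether or not the step is accepted. If $D_k\ge3\underline u/\gamma_0$, assertion (i) follows from $\Delta_{k+1}\ge\gamma_0\Delta_k$. Otherwise $D_k\le\bar u/4$ and $u\le4D_k<12\underline u/\gamma_0$. Then $\rho_k>\eta_2$ by Lemma 3.3(ii), and so $D_{k+1}\ge D_k$. □

In the next two theorems, Problems I and II for general $\alpha$ are obtained by carrying out the construction for the pair $(1,\beta/\alpha)$ and multiplying $F$ by $\alpha$. They satisfy (1.2), and all their generalized Hessians have eigenvalues in $[\alpha/4,5\beta/4]$.

**Theorem 4.1** *There are positive constants $c$, $C$ and $K>C/c$, depending only on $\eta_1,\eta_2,\gamma_0$, with the following property. Let $\beta/\alpha\ge K$ and $\Gamma\le c\beta/\alpha$. Consider any run on Problem I with*

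$$x^0\in U,\qquad C\,\frac\alpha\beta\,\|x^0\|\le\Delta_0\le c\,\|x^0\| .$$

*Then $x^k\to x^*=0$, and for all $k\ge0$,*

$$\|d^k\|=\Delta_k,\qquad\|x^{k+1}-x^*\|\ge\Big(1-C\,\frac\alpha\beta\Big)\|x^k-x^*\|,\qquad x^k-V_k^{-1}G(x^k)=x^* .$$

**Proof.** Take $\alpha=1$, and set

$$C=75\bar r,\qquad c=\frac{\bar u}{600\,\bar r\,\ell^2}.$$

Neither constant depends on $\ell$. For large $\ell$ we have $\beta\le5\ell^2$, and $t\le\|x\|\le2t$ on $U$. We claim that, for all $k$,

$$x^k\in U,\qquad3\underline u\le D_k\le\bar u/4 . \tag{4.2}$$

For $k=0$, this follows from $C/5\le D_0\le2c\ell^2$. Suppose that it holds for $k$. By Lemma 4.1, only the upper bound on $D_{k+1}$ needs proof. If the step is rejected, then $D_{k+1}<D_k$. If it is accepted, then $t_{k+1}\ge t_k/2$ by (4.1), and

$$D_{k+1}\le2\Gamma D_k\le30\,\Gamma\bar r\le150\,c\,\ell^2\bar r=\bar u/4 .$$

This proves (4.2).

By Lemma 4.1, the constraint is always active, and

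$$\|x^{k+1}-x^k\|\le\frac{15\bar r\,t_k}{\ell^2}\le\frac C\beta\|x^k\| .$$

This gives the lower bound. Infinitely many steps are accepted, since otherwise $D_k\to0$. Hence $t_k\to0$ by (4.1), and $x^k\to0$. Finally, $q_1$ and $q_2$ are positive definite quadratic forms in Problem I, so the Newton step from any point of $U$ leads to the origin. □

Since $\kappa\le5\beta/\alpha$, the theorem applies whenever $\Gamma\le c\kappa/5$, and it bounds the error ratio below by $1-5C/\kappa$. The reason is that every radius between about $\|x^k\|/\kappa$ and a fixed fraction of $\|x^k\|$ produces a rejection. The algorithm must jump over this whole interval to reach the Newton step.

**Corollary 4.1** *Fix any admissible constants $\eta_1,\eta_2,\gamma_1,\gamma_2$ and any initial radius for the trust region algorithm of [13]. For all sufficiently large $\beta/\alpha$, there are a VIP in $\Re^3$ and a nonempty open set of starting points for which every hypothesis of [13, Theorem 7.1] holds except the inactivity of the constraint, and the convergence is not R-superlinear.*

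**Proof.** Apply Theorem 4.1 with $\gamma_0=\gamma_1$ and $\Gamma=\gamma_2$. Since $U$ is an open cone, the condition on $\Delta_0$ holds on a nonempty open subset of $U$. □

The next theorem places no restriction on the growth of the radius.

**Theorem 4.2** *There are positive constants $c'$, $C$ and $K$, depending only on $\eta_1,\eta_2,\gamma_0$, with the following property. Let $\beta/\alpha\ge K$ and $\Gamma=\infty$. Consider any run on Problem II with $x^0\in U$, $\mu t_0>9/10$ and $\Delta_0\ge C\alpha/\beta$. Then*

$$g(x^k)>\tfrac12\,g(x^0)$$

*as long as at most $c'\beta/\alpha$ steps have been accepted. The same holds if each iteration first tries the full Newton step and accepts it only when its ratio exceeds $\eta_1$.*

**Proof.** Take $\alpha=1$ and $C=75\bar r$, so that $D_0\ge3\underline u$. We apply Lemma 4.1 inductively. Each accepted step decreases $\mu t$ by at most $5\mu\bar r/\ell^2$. As long as at most $\ell^2/(30\mu\bar r)$ steps have been accepted, we therefore have

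$$\mu t_k\ge\mu t_0-\tfrac16\ge\tfrac45\mu t_0>\tfrac12 ,$$

and the hypotheses of the lemma persist. Since $\mu\le36/\sigma^2$ and $\ell^2\ge\beta/5$, this covers $c'\beta$ accepted steps with $c'=\sigma^2/(5400\,\bar r)$.

By (3.6), we have $\mu t^2/2\le g\le\mu t^2/2+O(\ell^{-2})$ on $U$, where $\mu t^2$ is bounded below independently of $\ell$. Hence $g(x^k)\ge(16/25-o(1))\,g(x^0)$.

By Lemma 3.3(iv), the Newton step is rejected at every point of $U$. Trying it first therefore does not change these iterates. □

## 5. Upper bounds of the same order

We return to a general $C^1$ mapping $F$ and a general set $S$ as in Section 2. When all members of $H_Cg(x^*)$ are positive definite, let $\mu_*$ and $L_*$ be the smallest and largest of their eigenvalues. Then $\kappa=L_*/\mu_*$. Put

$$c_0=(1-\eta_2)/10,\qquad c_1=\gamma_0c_0 .$$

**Theorem 5.1** *Let $x^*$ be a solution at which the CRCQ holds and all $V\in H_Cg(x^*)$ are positive definite. Consider an infinite run with $x^k\to x^*$.*

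*(i) For all sufficiently large $k$ at which the step is accepted,*

$$g(x^{k+1})\le\Big(1-\frac{\eta_1c_1}{2\kappa}\Big)g(x^k).$$

*(ii) If $\Gamma<\infty$, then, with $\omega=\log(1/\gamma_1)/(2\log(\Gamma/\gamma_1))$,*

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\max\Big\{\exp\Big(-\frac{\omega\eta_1c_1}{4\kappa}\Big),\ \sqrt{\gamma_1}\Big\}.$$

*(iii) If $\Delta_{k+1}\ge(2\kappa/c_1)\Delta_k$ for infinitely many $k$, then the constraint in (2.3) is eventually inactive and $x^k\to x^*$ Q-superlinearly.*

**Proof.** Let $e^k=x^k-x^*$ and $\epsilon_*=c_0\mu_*/2$. By Lemma 2.1, for large $k$ the eigenvalues of $V_k$ lie in $[3\mu_*/4,\,2L_*]$, and

$$\|G(x^k)-V_ke^k\|\le\epsilon_*\|e^k\|,\qquad\|G(x^k)\|\ge\frac{\mu_*}2\|e^k\|,\qquad\frac{\mu_*}4\|e^k\|^2\le g(x^k)\le\langle G(x^k),e^k\rangle. \tag{5.1}$$

From now on $k$ is large. If $\lambda\ge0$ is the multiplier of (2.3), then

$$e^k+d^k=(V_k+\lambda I)^{-1}\big(\lambda e^k+V_ke^k-G(x^k)\big).$$

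Hence

$$\|e^k+d^k\|\le\frac{\lambda+\epsilon_*}{\lambda+3\mu_*/4}\|e^k\|\le\|e^k\| . \tag{5.2}$$

In particular, $\|e^k\|$ is eventually nonincreasing.

The mapping $G$ need not be Lipschitz continuous, so we compare it with one that is. With $y_\gamma(x)=\Pi_S(x-\gamma^{-1}F(x))$, we have

$$G(x)=\nabla F(x)\big(y_\beta(x)-y_\alpha(x)\big)+\beta\big(x-y_\beta(x)\big)-\alpha\big(x-y_\alpha(x)\big).$$

Define $\tilde G$ by replacing the factor $\nabla F(x)$ in this formula by $\nabla F(x^*)$. The difference $y_\beta-y_\alpha$ is locally Lipschitz continuous and vanishes at $x^*$. Hence $\|G(x)-\tilde G(x)\|\le\epsilon_*\|x-x^*\|$ near $x^*$.

By Lemma 2.1(i), $\tilde G$ is locally a continuous selection of finitely many $C^1$ mappings. By the chain rule and (2.1), their Jacobians at $x^*$ lie in $H_Cg(x^*)$. Each of these mappings is thus Lipschitz continuous with constant $2L_*$ on a small ball around $x^*$, and so is $\tilde G$ (see [11]). We integrate $G$ along the step, using (5.2) and $V_k\succeq0$, and obtain

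$$g(x^k+d^k)-g_k(d^k)\le L_*\Delta_k^2+2\epsilon_*\|e^k\|\Delta_k . \tag{5.3}$$

Minimizing the model along $-G(x^k)$ gives the usual Cauchy estimate

$$g(x^k)-g_k(d^k)\ge\frac12\|G(x^k)\|\min\Big\{\Delta_k,\frac{\|G(x^k)\|}{2L_*}\Big\}\ge\frac12\|G(x^k)\|\min\Big\{\Delta_k,\frac{\|e^k\|}{4\kappa}\Big\}. \tag{5.4}$$

Suppose that $\Delta_k\le c_0\|e^k\|/\kappa$. Then the right side of (5.3) is at most $2c_0\mu_*\|e^k\|\Delta_k$, and that of (5.4) is at least $\mu_*\|e^k\|\Delta_k/4$. Hence $1-\rho_k\le8c_0<1-\eta_2$, and the radius is not reduced.

We deduce that

$$\Delta_k\ge c_1\|e^k\|/\kappa\quad\text{for all large }k. \tag{5.5}$$

If the radius is reduced only finitely often, this is clear because $e^k\to0$. Otherwise (5.5) holds immediately after every sufficiently late reduction, and by (5.2) it persists until the next one.

(i) By (5.1), (5.4) and (5.5), an accepted step decreases $g$ by at least

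$$\frac{\eta_1c_1}{2\kappa}\|G(x^k)\|\,\|e^k\|\ge\frac{\eta_1c_1}{2\kappa}\,g(x^k).$$

(ii) Let $a_k$ be the number of accepted steps among the first $k$. From (i), (5.1), (5.5) and (2.5),

$$\|e^k\|=O\Big(\exp\Big(-\frac{\eta_1c_1a_k}{4\kappa}\Big)\Big),\qquad\|e^k\|=O(\Delta_k)=O\big(\Gamma^{a_k}\gamma_1^{\,k-a_k}\big).$$

If $a_k\ge\omega k$, use the first estimate. If $a_k<\omega k$, the second gives $\|e^k\|=O(\gamma_1^{k/2})$.

(iii) By (5.2) and (5.5), there are arbitrarily large $k$ with $\Delta_k\ge2\|e^k\|$. By (2.2), the Newton step equals $-e^k+o(\|e^k\|)$. For such $k$ it therefore lies in the interior of the trust region and coincides with $d^k$. By (2.2) again, the actual and predicted decreases both equal $\frac12\langle e^k,V_ke^k\rangle+o(\|e^k\|^2)$. Thus $\rho_k>\eta_2$, and $\Delta_{k+1}\ge\Delta_k\ge2\|e^{k+1}\|$. By induction, all later steps are accepted Newton steps, and $\|e^{k+1}\|=o(\|e^k\|)$. □

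Parts (ii) and (iii) show that neither the rate nor the permitted growth factor in Theorem 4.1 can be improved in its order of dependence on $\kappa$.

**Remark 5.1.** The order of Theorem 4.2 is also optimal, by a standard argument. Take $\alpha=1$ and $L=5\beta/4$. Strong convexity gives $\|G\|^2\ge g/2$. Since $G$ is Lipschitz continuous with constant $L$ and $0\preceq V_k\preceq LI$, we have $\rho_k>\eta_2$ whenever $\Delta_k<(1-\eta_2)\|G(x^k)\|/L$. Hence the inequality

$$\Delta_k\ge\gamma_0(1-\eta_2)L^{-1}\sqrt{g(x^k)/2},$$

which holds at $k=0$ in Theorem 4.2, holds for all $k$. By the Cauchy estimate, each accepted step multiplies $g$ by at most $1-\eta_1\gamma_0(1-\eta_2)/(5\beta)$. So $O(\beta/\alpha)$ accepted steps halve $g$.

## 6. Regularized Newton methods

Lemma 3.3 concerns the curve of trial points, and does not depend on how a point on that curve is selected. Fix $p\ge2$ and replace (2.3) by

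$$\text{minimize}\quad g_k(d)+\frac{\|d\|^p}{p\,\Delta_k^{p-1}} . \tag{6.1}$$

Use the optimal value of (6.1) in place of $g_k(d^k)$ in (2.4), and keep (2.5). For $p=2$ this is a method of Levenberg–Marquardt type. For $p=3$ it is adaptive cubic regularization [3] with weight $\Delta_k^{-2}$.

**Theorem 6.1** *Fix $p\ge2$, and construct Problems I and II with $\eta_1/2$ in place of $\eta_1$. There are positive constants $c,c',C,K$, depending only on $\eta_1,\eta_2,\gamma_0$, such that the following hold for $\beta/\alpha\ge K$. Each assertion concerns all runs of the method (6.1) from a nonempty open set of initial data $(x^0,\Delta_0)$.*

*(i) On Problem I, if $\Gamma\le c\beta/\alpha$, then $x^k\to x^*$ and $\|x^{k+1}-x^*\|\ge(1-C\alpha/\beta)\|x^k-x^*\|$ for all $k$.*

*(ii) On Problem II, even if $\Gamma=\infty$, more than $c'\beta/\alpha$ accepted steps are needed to halve $g$.*

**Proof.** Rescaling $g$ only rescales all $\Delta_k$ by a common factor, so we may take $\alpha=1$. For $x^k\in U$, the solution of (6.1) gives the trial point $x^+(u)$ with

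$$\ell^2/u=\|d^k\|^{p-2}/\Delta_k^{p-1}.$$

Put $\vartheta=(p-2)/(p-1)\in[0,1)$ and redefine $D_k=\ell^2\Delta_k/T_k^{\vartheta}$. Then

$$D_k=u^{1-\vartheta}\big(\ell^2\|d^k\|/T_k\big)^{\vartheta}.$$

The right side is strictly increasing in $u$. By (3.7), it lies in $[u/4,3u]$ when $\underline u\le u\le\bar u$.

The regularization term at $d^k$ equals $\ell^2\|d^k\|^2/(pu)$, which is at most $\mathrm{pred}/2$ by the identity in (3.10). Hence $\rho>\eta_2$ implies $\rho_k>\eta_2$, and $\rho_k>\eta_1$ implies $\rho>\eta_1/2$.

These are the only relations between $(D_k,\rho_k)$ and $(u,\rho)$ used to prove parts (i) and (iii) of Lemma 4.1, so those parts remain valid. The bounds $\|d^k\|\le15\bar rT_k/\ell^2$ and $D_{k+1}\le2\Gamma D_k$ for accepted steps also remain valid. The proofs of Theorems 4.1 and 4.2 now apply with the same starting points. We require $3\underline u<D_0<\bar u/4$ for (i) and $D_0>3\underline u$ for (ii). □

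**Remark 6.1.** We have not optimized the constants, and the threshold $K$ produced by the proof is very large. The sets of starting points are open but narrow. In both examples the two constraint normals are not orthogonal, and the proof uses this, so the results do not cover box constraints. We also make no claim about inexact steps, nonmonotone acceptance tests or line searches.
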